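# From Tail Dominance to Tail Truncation: What Semi-Implicit Variational Inference Learns at Finite $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-implicit variational inference (SIVI) is trained on a lower bound that uses $K$ draws from the mixing law. We ask which tails the maximizer of this bound has when the mixing law is unrestricted. We answer the question for targets $p$ on $\mathbb R^m$ with polynomial tails of index $\alpha$.

We first determine the smallest gap between the bound and the log evidence. For Gaussian kernels with bounded covariance it is asymptotic to an identified constant times $K^{-\alpha/(\alpha+m)}$. For free covariances and a Student target it is asymptotic to a closed-form constant times $(\log K)/K$. For Student kernels of index $\nu<\alpha$ it has order $K^{-\beta/(\beta+m)}$, where $1/\beta=1/\nu-1/\alpha$. On a Student target, these tail-dominating kernels are therefore polynomially worse than Gaussian kernels.

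We then describe the maximizer. The bound is concave in the mixing law, and its maximizer uses no kernel whose divergence from $p$ exceeds $\log K+1$ plus the optimal gap. Optimally trained Gaussian SIVI is thus sub-Gaussian at every finite $K$, even when the family contains the target. With covariances bounded by the identity, it follows a universal thresholding law in the tails, which removes the region where $Kp<e^{-1}(2\pi e)^{-m/2}$. This also yields the exact asymptotics of its forward Kullback–Leibler (KL) error.

## 1 Introduction

SIVI, due to Yin and Zhou [16], approximates a posterior by mixing a tractable kernel over a flexible law. Plummer [13] identifies tail mismatch as an obstruction to forward-KL approximation by such families. Among the remedies proposed there are variance-inflated Gaussian kernels and Student kernels whose tails dominate the target. The number $K$ of inner samples enters that theory as a separate error term, controlled through a second moment of the importance weights. This leaves a basic question open. If the family can represent the tails of the target, does maximizing the $K$-sample bound reproduce them?

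*Our contributions.* We show that it does not, and we determine what is learned instead. The table gives the optimal gap and the tails of the optimal marginal.

| Kernel | Optimal gap | Tails at each finite $K$ |
|---|---|---|
| Gaussian, $\Sigma\preceq I$ | $\sim C\,K^{-\alpha/(\alpha+m)}$ | sub-Gaussian |
| Gaussian, $\Sigma$ free (Student target) | $\sim C_{m,\alpha}(\log K)/K$ | sub-Gaussian |
| Student, index $\nu<\alpha$ | $\asymp K^{-\beta/(\beta+m)}$ | index $\nu$ |

The last column follows from a cutoff theorem for general kernels, whose constant is sharp for every $K\ge2$. For the first row we also find the limiting density profile, the edge of the mixing support, and both KL divergences to first order.

*Positioning and scope.* We study the bound of [16], which requires only an unnormalized posterior. The population objective in [13] is written instead as an expected log-density under the target, and we do not analyze that version. The dimension is fixed. We optimize over all mixing laws, so our lower bounds hold for every network architecture.

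*Multi-sample bounds.* Yin and Zhou [16] show that the one-sample optimum is a point mass and that the bound becomes exact as $K\to\infty$. Molchanov et al. [11] prove monotonicity in $K$. The ceiling $\log K$ on the information term is familiar from contrastive estimation [14]. Lange et al. [7] study our gap under the name "KL error" and split it into bias and variance, but choose the mixing law by a different criterion. These works do not identify the optimum for $K\ge2$.

*Rates for random and finite mixtures.* For a fixed Gaussian location mixture, Goldfeld et al. [4] show that the gap is $O(1/K)$ exactly when a $\chi^2$ mutual information is finite. Block et al. [1] obtain $1/K$ up to logarithms for sub-Gaussian mixing laws. Huix et al. [5] obtain $O((\log K)/K)$ for optimized equal-weight mixtures when the same $\chi^2$ quantity is finite. Theorem 4.3 implies that this quantity is infinite for every Gaussian-mixture representation of our targets, so none of these upper bounds applies. Ma, Wu and Yang [9] treat polynomial tails for the different problem of approximation with freely chosen weights.

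*Borrowed tools.* Concavity for $K=2$ amounts to negative definiteness of the Jensen–Shannon divergence [3]. Laplace representations of logarithms are standard [10], as are first-order conditions over mixing laws [8]. Our bias corrections adapt the iteration of Kruijer, Rousseau and van der Vaart [6]. The constant $C_{m,\alpha}$ uses a hazard-rate comparison of Yu [17], which extends [2]. The second-moment argument in Corollary 5.2 appears for finite Gaussian mixtures in Nguyen [12].

Sections 2 and 3 fix notation and assumptions. Section 4 computes the optimal gaps, Section 5 proves the cutoff, and Section 6 describes the trained posterior. Section 7 gives counterexamples and Section 8 discusses open directions. Complete proofs are in the appendices.

## 2 Notation and Background

*Notation.* Let $\varphi$ be the standard normal density on $\mathbb R^m$, let $\xi\sim\varphi$, and let $t_\nu(\theta)\propto(\nu+|\theta|^2)^{-(m+\nu)/2}$. Write $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$, and let $B_r$ be the centered ball of radius $r$. Implied constants do not depend on $K$. A density $q$ is sub-Gaussian if $\int e^{c|\theta|^2}q<\infty$ for some $c>0$.

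For $x\ge0$ and $u>0$, put $D(x\|u)=x\log(x/u)-x+u$, so that $\mathrm{KL}(q\|p)=\int D(q\|p)$. We use the elementary bounds
$$(\sqrt x-\sqrt u)^2\le D(x\|u)\le (x-u)^2/u,\qquad x\le 2D(x\|u)+2u, \tag{1}$$
and the representation
$$D(x\|u)=\int_0^\infty\big\{e^{-tx}-e^{-tu}+t(x-u)e^{-tu}\big\}\frac{dt}{t^2}. \tag{2}$$
The integrand is nonnegative. Both sides of (2) have second derivative $1/x$ and vanish to first order at $x=u$.

*The $K$-sample bound.* Let $\{k_z:z\in\mathcal Z\}$ be a family of densities and let $\rho$ be a law on $\mathcal Z$. For independent $Z_i\sim\rho$, put
$$q_\rho=\int k_z\,\rho(dz),\qquad \hat q=\frac1K\sum_{i=1}^Kk_{Z_i}.$$
The bound of [16] equals the log evidence minus $F_K(\rho)=\mathbb E\log\{\hat q(\theta)/p(\theta)\}$, where $\theta\sim k_{Z_1}$. Our $K$ is their $K+1$. By exchangeability,
$$F_K(\rho)=\mathbb E\,\mathrm{KL}(\hat q\|p)=\mathrm{KL}(q_\rho\|p)+\mathbb E\,\mathrm{KL}(\hat q\|q_\rho). \tag{3}$$
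Set $\ell(z)=\mathrm{KL}(k_z\|p)$ and $J_K=K^{-1}\sum_i\mathrm{KL}(k_{Z_i}\|\hat q)$. Then
$$F_K(\rho)=\int\ell\,d\rho-\mathbb EJ_K,\qquad 0\le J_K\le\log K. \tag{4}$$
The *optimal gap* is $F_K^*=\inf_\rho F_K(\rho)$. Throughout, $K\ge2$ and $p>0$.

## 3 Setup and Assumptions

**Assumption 3.1 (Kernel regularity).** The space $\mathcal Z$ is Polish, $k_z(\theta)$ is jointly measurable, and $z\mapsto k_z$ is continuous into $L^1$. The function $\ell$ is finite somewhere and has compact sublevel sets.

Our main families have $z=(\mu,\Sigma)$ and $k_z(\theta)=(\det\Sigma)^{-1/2}k(\Sigma^{-1/2}(\theta-\mu))$, with $\mu\in\mathbb R^m$:

- $\mathcal G_1$: $k=\varphi$ and $0\prec\Sigma\preceq I$. Any other cap reduces to this one by rescaling.
- $\mathcal G$: $k=\varphi$ and $\Sigma\succ0$.
- $\mathcal T_\nu$: $k=t_\nu$ and $\Sigma\succ0$.

Each satisfies Assumption 3.1 for every target with $\ell\not\equiv\infty$. Indeed, $\ell$ is lower semicontinuous, and on a sublevel set the ratios $k_z/p$ are uniformly integrable under $p$. The kernels are then tight, which bounds $(\mu,\Sigma)$. Their weak limits have densities, which keeps $\Sigma$ away from singular matrices.

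**Assumption 3.2 (Polynomial tails).** The target is smooth, with $|\nabla^jp|\le C_j\langle\theta\rangle^{-j}p$ for all $j$. Moreover $p/v\to1$ at infinity, where $v$ is positive and continuous on $\mathbb R^m\setminus\{0\}$ and homogeneous of degree $-(m+\alpha)$, with $\alpha>0$.

This covers multivariate Student densities, their finite mixtures and their normalized products. In particular it covers the posterior of a location parameter under Student errors and a Student prior. We write
$$R=K^{1/(m+\alpha)},\qquad\text{so that}\qquad Kp(Ry)\to v(y)\quad(y\ne0).$$

## 4 Approximation Layer

The lower bounds in this section allow full matrices $\Sigma$, while the upper bounds use only multiples of the identity. The theorems therefore also hold for diagonal or isotropic kernels.

### 4.1 Bounded covariance

At distance of order $R$ from the origin, the sampled means look locally like a Poisson process. Let $\Pi_\lambda$ be a Poisson process of constant intensity $\lambda\ge0$ on $\mathbb R^m$, and define
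$$S_\lambda=\sum_{x\in\Pi_\lambda}\varphi(x),\qquad \Phi(\lambda,u)=\mathbb E\,D(S_\lambda\|u),\qquad u_*=e^{-1}(2\pi e)^{-m/2}.$$

**Lemma 4.1 (The local problem).** For each $u>0$, the function $\Phi(\cdot,u)$ has a unique minimizer $\Lambda(u)$, with minimum value $\Psi(u)\le\min(u,1)$. Both $\Lambda$ and $\Psi$ are continuous. Moreover $\Lambda(u)=0$ if and only if $u\le u_*$, and $\Lambda(u)/u\to1$ as $u\to\infty$.

**Theorem 4.2 (Exact gap under a covariance cap).** Under Assumption 3.2, the family $\mathcal G_1$ satisfies
$$K^{\alpha/(\alpha+m)}F_K^*\longrightarrow\int_{\mathbb R^m}\Psi(v(y))\,dy\in(0,\infty).$$

*Sketch.* For the upper bound, fit the core with narrow kernels and place unit-covariance kernels in the tails at intensity $\Lambda(Kp)$. For the lower bound, apply a tangent inequality to (2) at this intensity. The remainder is nonnegative, and shrinking a covariance only increases the linear term. See Appendix B.2.

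### 4.2 Variance inflation

A Student density is a Gaussian scale mixture, so $\mathcal G$ represents it exactly. The rate $1/K$ is nevertheless unattainable.

**Theorem 4.3 (Exact gap for free covariances).** For the family $\mathcal G$, Assumption 3.2 implies $F_K^*\gtrsim(\log K)/K$. If $p=t_\alpha$, then
$$F_K^*\sim C_{m,\alpha}\frac{\log K}{K},\qquad C_{m,\alpha}=\frac{\Gamma(m+\alpha/2)}{\alpha\,2^{m+\alpha/2}\,\Gamma(m/2)\,\Gamma((m+\alpha)/2)}.$$

*Sketch.* The scale mixture pays order $1/K$ on each dyadic shell up to radius $K^{1/\alpha}$. A dual bound reduces its optimality to a moment inequality for a single Gaussian, in which centered isotropic Gaussians give equality. See Appendix B.3.

### 4.3 Tail-dominating kernels

**Theorem 4.4 (The cost of tail dominance).** Let Assumption 3.2 hold, let $0<\nu<\alpha$, and put $\beta=\nu\alpha/(\alpha-\nu)$. The family $\mathcal T_\nu$ satisfies
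$$F_K^*\asymp K^{-\beta/(\beta+m)}.$$

*Sketch.* Core kernels of width $h$ send mass of order $h^\beta$ into the region where their tails exceed the target. Narrowing them costs $h^{-m}/K$. A deconvolution with spatially varying width attains the balance. See Appendix B.4.

**Remark 4.5.** If $\nu<\alpha/2$, then $\beta<\alpha$. Student kernels with free scatter are then polynomially worse even than Gaussian kernels with bounded covariance.

## 5 Optimization Layer

This section needs no tail assumption. Put
$$c_K=K\log K-(K-1)\log(K-1)<\log K+1.$$

**Theorem 5.1 (Convexity and cutoff).** Under Assumption 3.1, $F_K$ is convex in $\rho$ and attains its infimum. All minimizers have the same marginal, denoted $q_K$. Every mixing law satisfies
$$\int\big(\ell(z)-c_K-F_K^*\big)_+\,\rho(dz)\le F_K(\rho)-F_K^*. \tag{5}$$
In particular, every minimizer is supported in the compact set $\{\ell\le c_K+F_K^*\}$.

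*Sketch.* By (2), the only nonlinear part of $F_K$ is a positive combination of $K$-th powers of nonnegative linear functionals of $\rho$. Up to a constant, its first variation is $\ell(z)$ minus $K$ times the information carried by a Bernoulli$(1/K)$ label. The subtracted term is at most $c_K$. See Appendix C.

**Corollary 5.2 (The kernel determines the learned tails).** Suppose $\ell\not\equiv\infty$, and fix $K$.

1. For $\mathcal G_1$ and $\mathcal G$, the marginal $q_K$ is sub-Gaussian. If $p$ is not sub-Gaussian, then $\int p^aq_K^{1-a}=\infty$ for every $a>1$. If $p$ has infinite second moment, then $\mathrm{KL}(p\|q_K)=\infty$.
2. For $\mathcal T_\nu$, the ratio $q_K/t_\nu$ is bounded above and away from zero.

Thus, on a heavy-tailed target, the importance-weight condition in [13, Assumption 3.8] fails at the Gaussian optimum of this bound, whatever covariances are allowed.

**Remark 5.3.** By uniqueness, $q_K$ inherits every isometry that preserves the target and the kernel family. The global optimum cannot favor one of two symmetric modes.

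## 6 Statistical Layer

In this section the family is $\mathcal G_1$ and Assumption 3.2 holds.

### 6.1 The thresholding law

**Theorem 6.1 (Universal tail profile).** Let $F_K(\rho_K)/F_K^*\to1$. Then, for every $\epsilon>0$,
$$\int_{|y|>\epsilon}\big|Kq_{\rho_K}(Ry)-\Lambda(v(y))\big|\,dy\to0,\qquad R^\alpha\,\mathrm{KL}(q_{\rho_K}\|p)\to\int D\big(\Lambda(v)\|v\big).$$

*Sketch.* Near-optimality forces the tangent remainder to vanish. The random mixture then converges locally in law to $S_{\Lambda(v(y))}$, and the entropy bound gives convergence of its mean. See Appendix D.1.

In the tails, training therefore replaces $p$ by $K^{-1}\Lambda(Kp)$. The function $\Lambda$ depends only on the dimension.

### 6.2 The edge and the forward divergence

Let $\mathcal C=\{0\}\cup\{y\neq0:v(y)\ge u_*\}$, a compact star-shaped neighborhood of the origin.

**Theorem 6.2 (Edge and forward KL).** Let $\rho_K$ minimize $F_K$. The set of means in its support, divided by $R$, converges to $\mathcal C$ in Hausdorff distance, and
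$$\sup_y\frac{\big|R^{-2}\log q_K(Ry)+\tfrac12\operatorname{dist}(y,\mathcal C)^2\big|}{1+|y|^2}\to0. \tag{6}$$
If $\alpha\le2$, then $\mathrm{KL}(p\|q_K)=\infty$ for all $K$. If $\alpha>2$, then
$$\mathrm{KL}(p\|q_K)\sim\tfrac12K^{-(\alpha-2)/(\alpha+m)}\int v(y)\operatorname{dist}(y,\mathcal C)^2\,dy.$$

*Sketch.* The cutoff confines the means to $(1+o(1))R\mathcal C$. The profile theorem and its proof show that kernels of nearly unit covariance fill this set. See Appendix D.2.

## 7 Counterexamples

**Counterexample 7.1 (A rare mode is discarded).** Take two kernels whose supports partition $\mathbb R^m$, and let $p=(1-w)k_1+wk_2$. At $\rho=\delta_1$, the first variation computed in Appendix C equals $\ell(1)$ at the first kernel and $\ell(2)-c_K$ at the second. By convexity, the second mode receives exactly zero mass if and only if
$$\frac{w}{1-w}\le e^{-c_K}=\frac{(K-1)^{K-1}}{K^K}\sim\frac1{eK}.$$
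Just above this threshold the second kernel is used, and $\ell(2)-F_K^*\ge\ell(2)-\ell(1)$, which is arbitrarily close to $c_K$. So $c_K$ cannot be lowered in Theorem 5.1.

**Counterexample 7.2 (Slow convergence without approximation error).** Take $m=1$, the family $\mathcal G_1$, and $p=t_3$, the heavy-tailed target in the experiments of [13]. Convolving $p$ with narrow Gaussians shows that $\inf_\rho\mathrm{KL}(p\|q_\rho)=0$. Here $v(y)=(6\sqrt3/\pi)y^{-4}$, so $\mathcal C=[-r_*,r_*]$ with $r_*=\{6\sqrt3/(\pi u_*)\}^{1/4}\approx2.47$. Theorem 6.2 gives
$$\mathrm{KL}(p\|q_K)\sim\frac{2\sqrt3}{\pi r_*}K^{-1/4}.$$
An oracle inequality of the form "approximation error plus $O(K^{-1/2})$" therefore fails for this objective and family.

**Counterexample 7.3 (Training divergences disagree).** Take $p=t_\alpha$ and the family $\mathcal G$. By (3) and Theorem 4.3, $\mathrm{KL}(q_K\|p)\to0$. By Corollary 5.2, every Rényi divergence $D_a(p\|q_K)$ with $a>1$ is infinite for every $K$. Hence the equivalence of divergences in [13, Theorem 5.7] needs more than common support.

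## 8 Discussion and Outlook

The finite-$K$ bound imposes a tail restriction of its own. Variance inflation gives a nearly parametric gap on Student targets, but the optimum has importance weights of infinite variance. Tail-dominating Student kernels give bounded weights at each $K$, at a polynomial cost in the gap.

Several questions remain. The constant for free covariances is proved only for Student targets, and Theorem 4.4 gives only the order. Convexity holds in the mixing law and need not hold in network weights. A trained network is covered by (5) and Theorem 6.1 only to the extent that its optimization error is small. It would be useful to know whether local optima obey a similar cutoff.

## Appendix A. Poisson Lemmas

Given $\rho$, let $\Pi$ be a Poisson process on $\mathcal Z$ with intensity $\eta=K\rho$. Define
$$S(\theta)=\sum_{z\in\Pi}k_z(\theta),\qquad u=Kp,\qquad f(\theta)=\mathbb E\,D(S(\theta)\|u(\theta)),\qquad P_K(\rho)=\int f.$$
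The mean of $S(\theta)$ is $x=Kq_\rho(\theta)$, finite almost everywhere. Its $j$-th cumulant is $\int k_z(\theta)^j\,\eta(dz)$. Its Laplace transform is $e^{-a}$, where
$$a=a_\theta(t)=\int(1-e^{-tk_z(\theta)})\,\eta(dz)\le\min(K,tx).$$

**Lemma A.1 (Poissonization).** $KF_K(\rho)\le P_K(\rho)\le KF_K(\rho)+2$.

*Proof.* The variable $K\hat q(\theta)$ has mean $x$ and Laplace transform $(1-a/K)^K$. Since $e^a(1-a/K)^K\ge(1-a^2/K^2)^K\ge1-a^2/K$,
$$0\le e^{-a}-(1-a/K)^K\le a^2e^{-a}/K\le\min(t^2x^2,1)/K.$$
By (2), $f$ exceeds $\mathbb ED(K\hat q\|u)$ by an amount in $[0,2x/K]$. Integrate over $\theta$. ∎

Let $\omega(s)=\int_0^1\log(1+rs)\,dr$. This function is increasing, $\omega(s)\sim s/2$ at zero, and $D(u+k\|u)=k\,\omega(k/u)$.

**Lemma A.2 (Dual bound).** For every bounded measurable $b\ge0$ on $\mathbb R^m$,
$$P_K(\rho)\ge\int u(1-e^{-b})+\int\eta(dz)\int k_z\{\omega(k_z/u)-b\}.$$

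*Proof.* Put $u'=ue^{-b}$. Insert $e^{-a}\ge e^{-tu'}(1+tu'-a)$ into the expectation of (2) and use Tonelli's theorem:
$$\mathbb ED(S\|u')\ge\int_0^\infty e^{-tu'}(tx-a)\frac{dt}{t^2}=\int D(u'+k_z\|u')\,d\eta\ge\int k_z\,\omega(k_z/u)\,d\eta.$$
Now use $D(S\|u)=D(S\|u')-bS+u-u'$ and integrate over $\theta$. ∎

## Appendix B. Proofs for Section 4 (Approximation Layer)

### B.1 Proof of Lemma 4.1 (The local problem)

Let $A(t)=\int(1-e^{-t\varphi})$. Then $A(t)=t+O(t^2)$ at zero and $A(t)=O((\log t)^{m/2})$ at infinity. By (2),
$$\Phi(\lambda,u)=\int_0^\infty\big\{e^{-\lambda A(t)}-e^{-tu}+t(\lambda-u)e^{-tu}\big\}\frac{dt}{t^2}.$$
So $\Phi$ is jointly continuous, and it is strictly convex and $C^1$ in $\lambda\ge0$. Jensen's inequality gives $\Phi\ge D(\lambda\|u)$, so a unique minimizer exists.

We have $\Phi(0,u)=u$, and (1) gives $\Phi(u,u)\le\int\varphi^2\le1$. Hence $\Psi(u)\le\min(u,1)$ and $|\sqrt{\Lambda(u)}-\sqrt u|\le1$. Local boundedness and uniqueness give continuity of $\Lambda$, and then of $\Psi$.

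For $s>0$, define
$$\psi_{\lambda,u}(s)=\mathbb ED(S_\lambda+s\|u)-\Phi(\lambda,u)=\int_0^\infty\big\{tse^{-tu}-(1-e^{-ts})e^{-\lambda A(t)}\big\}\frac{dt}{t^2}. \tag{7}$$
Splitting at $t=1$ bounds the integral of the absolute value by $C_{\lambda,u}\,s(1+|\log s|)$. Fubini's theorem therefore gives $\partial_\lambda\Phi=\int\psi_{\lambda,u}(\varphi(x))\,dx$. At $\lambda=0$ this equals
$$\int\varphi\log\varphi-\log u-1=\log(u_*/u),$$
which proves the threshold. ∎

For later use, put
$$g_u(s)=\frac{\psi_{\Lambda(u),u}(s)}{s}=\int_0^1\mathbb E\log\frac{S_{\Lambda(u)}+rs}{u}\,dr.$$
This function is jointly continuous and strictly increasing in $s$. It lies between $\log(s/u)-1$ and $\log\{(\Lambda(u)+s)/u\}$. Optimality of $\Lambda(u)$ gives
$$\mathbb E\,g_u(\varphi(\xi))\ge0,\qquad\Lambda(u)\,\mathbb E\,g_u(\varphi(\xi))=0. \tag{8}$$

### B.2 Proof of Theorem 4.2 (Bounded covariance)

The integral $\int\Psi(v)$ is finite because $\Psi(v)\le\min(v,1)$. It is positive because $\Psi(v)=v$ where $v\le u_*$. By Lemma A.1, it suffices to prove $R^{-m}\inf P_K\to\int\Psi(v)$.

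*Step 1 (Splitting the target).* Set
$$\delta=\frac1{2(2+\alpha)},\qquad h=R^{-\delta},\qquad L=R^{1-2\delta},\qquad\tau=L^{-m-\alpha}.$$
Write $p=p_0+p_1$, where $p_0=p^2/(p+\tau)$ and $p_1=\tau p/(p+\tau)$. Assumption 3.2 gives
$$|\nabla^jp_0|\lesssim p_0,\qquad|\nabla\log p_1|\lesssim L^{-1},\qquad\int p_0/p\lesssim L^m,\qquad\int p_1\lesssim L^{-\alpha}.$$
The first bound holds because $\log p$ and $s\mapsto\log(\tau+e^s)$ have bounded derivatives of each positive order, uniformly in $\tau$. The second follows from $\nabla\log p_1=\tau(p+\tau)^{-1}\nabla\log p$.

Choose $N$ with $2N\delta\ge\alpha$, and put $\tilde p_0=\sum_{j<N}(-h^2\Delta/2)^jp_0/j!$. For large $K$ this function is positive, and it has the same integral as $p_0$. Let $\varphi_h$ be the $N(0,h^2I)$ density. Then
$$\varphi_h*\tilde p_0=p_0\{1+O(h^{2N})\}.$$
Indeed, the $s$-derivative of $e^{s\Delta/2}\sum_{j<N}(-s\Delta/2)^jp_0/j!$ is a constant times $s^{N-1}e^{s\Delta/2}\Delta^Np_0$. This is $O(s^{N-1}p_0)$ for $s\le1$, because $\log p_0$ is uniformly Lipschitz.

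*Step 2 (A trial law).* Fix $\epsilon>0$; constants may now depend on it. Let $w=1$ on $B_{2\epsilon}$ and $w=\Lambda(v)/v$ elsewhere. This function is bounded and compactly supported. With $w_R=w(\cdot/R)$, define
$$\rho=c\,\big\{\tilde p_0(\mu)d\mu\otimes\delta_{h^2I}+w_R(\mu)p_1(\mu)d\mu\otimes\delta_I\big\}.$$
The normalizing constant is $c=1+O(R^{-\alpha})$. The marginal $q$ satisfies $q\lesssim p$. By (1),
$$f\le\frac{\mathbb E(S-u)^2}{u}\le\frac{K(q-p)^2}{p}+Ch^{-m}\frac{p_0}{p}+c\,\frac{\varphi*(w_Rp_1)}{p}. \tag{9}$$

On $B_{\epsilon R}$, the Lipschitz bound for $\log p_1$ and Gaussian decay give $\varphi*(w_Rp_1)=p_1\{1+O(1/L)\}$. So $|q-p|\lesssim R^{-\alpha}p+p_1/L$ there, and
$$\int_{B_{\epsilon R}}f\le O\big(KR^{-2\alpha}+KL^{-2-\alpha}+h^{-m}L^m\big)+2|B_{\epsilon R}|=\{2|B_\epsilon|+o(1)\}R^m.$$

At $\theta=Ry$ with $|y|>\epsilon$, each term on the right of (9) is $O(v(y))$. For the first use $q\lesssim p$. For the second use $p_0/p\lesssim(L/R)^{m+\alpha}v(y)$. For the third use $w(y)\lesssim\langle y\rangle^{-m-\alpha}$, a bound whose logarithm is Lipschitz.

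Fix such a $y$ with $|y|\ne2\epsilon$. The narrow kernels contribute mean $O(Kp_0(Ry))\to0$ to $S(Ry)$. By dominated convergence, the Laplace exponent of the other kernels tends to $w(y)v(y)A(t)$. Thus $S(Ry)\Rightarrow S_{w(y)v(y)}$, with bounded second moments by (9). It follows that $f(Ry)\to\Phi(w(y)v(y),v(y))$. Dominated convergence and $\Phi(v,v)\le1$ give
$$\limsup R^{-m}P_K(\rho)\le\int\Psi(v)+3|B_{2\epsilon}|.$$
Letting $\epsilon\to0$ proves the upper bound.

*Step 3 (A tangent identity).* Now take any laws $\rho_K$ with $P_K(\rho_K)=O(R^m)$. Since $p$ is bounded and $\det\Sigma\le1$, (4) implies $\int|\log\det\Sigma|\,d\rho_K<\infty$. Hence $\iint k_z(1+|\log k_z|)\,d\theta\,d\eta<\infty$, which justifies the uses of Fubini's theorem below.

Let $\mathfrak b(a,a')=e^{-a}-e^{-a'}+(a-a')e^{-a'}\ge0$, and put
$$\mathcal B(\theta)=\int_0^\infty\mathfrak b\big(a_\theta(t),\Lambda(u(\theta))A(t)\big)\frac{dt}{t^2}.$$
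Subtract the representations of $f$ and $\Phi(\lambda,u)$ at $\lambda=\Lambda(u)$. Using (7), we obtain
$$f-\Psi(u)=\mathcal B+\int\psi_{\lambda,u}(k_z)\,d\eta-\lambda\,\partial_\lambda\Phi(\lambda,u).$$
The last term vanishes by (8). Thus, almost everywhere,
$$f=\Psi(u)+\mathcal B+\int k_z\,g_u(k_z)\,d\eta. \tag{10}$$

*Step 4 (Localization).* Let $0\le\chi\le1$ be continuous and compactly supported, with $\chi=0$ on $B_{2\epsilon}$. Integrate (10) against $\chi(\theta/R)$. The last term becomes $\int(\mathcal E+\mathcal R)\,d\eta$, where, with $\theta=\mu+\Sigma^{1/2}\xi$,
$$\mathcal R(z)=\mathbb E\big[\chi(\theta/R)\,g_{u(\theta)}(\varphi(\xi))\big],$$
$$\mathcal E(z)=\mathbb E\Big[\chi(\theta/R)\Big\{g_{u(\theta)}\big(\varphi(\xi)/\sqrt{\det\Sigma}\big)-g_{u(\theta)}(\varphi(\xi))\Big\}\Big]\ge0.$$

The integrand of $\mathcal R$ is $O(1+|\xi|^2)$. Also $|\theta-\mu|\le|\xi|$, and $u(R\,\cdot)\to v$ uniformly on the support of $\chi$. By uniform continuity and dominated convergence,
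$$\sup_z\big|\mathcal R(z)-\chi(\mu/R)\,\mathbb E\,g_{v(\mu/R)}(\varphi(\xi))\big|\to0.$$
So $\inf_z\mathcal R\ge-o(1)$ by (8). For $|\mu|<\epsilon R$, Gaussian decay gives the stronger uniform bound $|\mathcal R|=o(1/K)$.

A kernel with $|\mu|\ge\epsilon R$ puts at least half of its mass outside $B_{\epsilon R}$. Hence, by (1),
$$\eta\{|\mu|\ge\epsilon R\}\le4P_K(\rho_K)+4\int_{B_{\epsilon R}^c}u=O(R^m).$$
Therefore $\int\mathcal R\,d\eta\ge-o(R^m)$, and
$$R^{-m}P_K(\rho_K)\ge\int\chi\,\Psi(v)+\int\chi(y)\mathcal B(Ry)\,dy+R^{-m}\int\mathcal E\,d\eta-o(1). \tag{11}$$
Drop the two nonnegative remainders and let $\chi\uparrow1$ off the origin. ∎

### B.3 Proof of Theorem 4.3 (Free covariances)

Put $\gamma=\int|y|^{m+\alpha}\varphi^2\big/\int|y|^\alpha\varphi$. Polar coordinates give $\gamma|\mathbb S^{m-1}|/(2\alpha)=C_{m,\alpha}$.

**Lemma B.1 (A Gaussian moment inequality).** Let $k$ be any Gaussian density, let $\theta\sim k$, and put $Y=k(\theta)|\theta|^{m+\alpha}$. Then
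$$\mathbb EY\ge\gamma\,\mathbb E|\theta|^\alpha,\qquad\mathbb EY^2\le C_0(\mathbb EY)^2,$$
where $C_0\ge1$ depends only on $(m,\alpha)$.

*Proof.* Write $\theta=\mu+T\xi$. The ratio $\mathbb EY^2/(\mathbb EY)^2$ is unchanged when $Y$ is replaced by $\varphi(\xi)|\mu+T\xi|^{m+\alpha}$. It is then continuous and homogeneous of degree zero on $\{(\mu,T)\ne0\}$, so it is bounded.

For the first inequality, dilate so that $\det\Sigma=1$. With $c=(4\pi)^{-m/2}2^{-(m+\alpha)/2}$,
$$\mathbb EY=c\,\mathbb E|\sqrt2\mu+T\xi|^{m+\alpha}\ge c\,\mathbb E|\theta|^{m+\alpha},$$
because $s\mapsto\mathbb E|s\mu+T\xi|^{m+\alpha}$ is even and convex. Since $\gamma=c\,\mathbb E|\xi|^{m+\alpha}/\mathbb E|\xi|^\alpha$, it suffices to show that $M(a)=\mathbb E|\theta|^a/\mathbb E|\xi|^a$ is nondecreasing for $a>0$.

Let $G_0$ and $G$ be the survival functions of $|\xi|^2$ and $|\theta|^2$. Then $M(a)$ is the average of $G/G_0$ under the density proportional to $s^{a/2-1}G_0(s)$ on $(0,\infty)$. These densities increase with $a$ in likelihood-ratio order. So it suffices to show that $G/G_0$ is nondecreasing.

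For $m=1$, the density ratio is $e^{-\mu^2/2}\cosh(\mu\sqrt s)$. It is nondecreasing, and hence so is the survival ratio [15, Theorem 1.C.1].

For $m\ge2$, let $G_1$ be the survival function of $|T\xi|^2$. Theorem 3 of [17], with all gamma shapes equal to $1/2$, states that $\Pr(\sum\lambda_i\xi_i^2>s)/G_0(s)$ is nondecreasing whenever $\lambda_i>0$ and $\prod\lambda_i\ge1$. Thus $G_1/G_0$ is nondecreasing.

A noncentral $\chi_1^2$ variable is distributed as a central one plus an independent nonnegative variable. Diagonalizing $\Sigma$ therefore gives $G(s)=\mathbb EG_1(s-W)$ for some random $W\ge0$. Now
$$\frac{G_1(s-W)}{G_0(s)}=\frac{G_1(s-W)}{G_0(s-W)}\cdot\frac{G_0(s-W)}{G_0(s)}.$$
Both factors are nondecreasing in $s$, the second because $G_0$ is log-concave on $\mathbb R$ for $m\ge2$. Take expectations. ∎

*Step 1 (Lower bound).* Choose $c_p$ with $p\le c_p|\theta|^{-m-\alpha}$. For $p=t_\alpha$, take $c_p$ to be the tail constant. Fix $\epsilon\in(0,1)$, and choose $s_0\in(0,1]$ such that $\omega(s)\ge\frac{1-\epsilon}2\min(s,s_0)$ for all $s\ge0$. Put $\delta=\epsilon s_0/C_0$.

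For a Gaussian kernel $k$ and $\theta\sim k$, let $X=Y/(Kc_p)$, so that $k(\theta)/u(\theta)\ge X$. With $r=\min(1,\delta/\mathbb EX)$, Lemma B.1 gives
$$\mathbb E\min(X,s_0)\ge r\,\mathbb EX-r^2\,\mathbb EX^2/s_0\ge(1-\epsilon)\min(\mathbb EX,\delta).$$
By Lemma B.1 and Jensen's inequality, $\int k\,\omega(k/u)\ge\int kb$ for every Gaussian $k$, where
$$b(\theta)=\frac{(1-\epsilon)^2}{2}\min\Big(\frac{\gamma|\theta|^\alpha}{Kc_p},\,\delta\Big)\le\epsilon.$$
Lemma A.2 now yields, for every $\rho$,
$$P_K(\rho)\ge(1-\epsilon)\int ub\ge\frac{(1-\epsilon)^3\gamma}{2c_p}\int_{|\theta|^\alpha\le\delta Kc_p/\gamma}|\theta|^\alpha p.$$
Under Assumption 3.2 the right side has order $\log K$. For $p=t_\alpha$ it is asymptotic to $(1-\epsilon)^3C_{m,\alpha}\log K$.

*Step 2 (Upper bound).* Represent $t_\alpha$ as the mixture of $N(0,s^2I)$ with mixing density $c_\pi s^{-\alpha-1}e^{-\alpha/(2s^2)}$. Let $\kappa_j(\theta)$ be the cumulants of $S(\theta)$, so that $\kappa_1=u$. The ratios $\kappa_j/K$ do not depend on $K$. Substituting $t=|\theta|/s$ gives, as $|\theta|\to\infty$,
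$$\kappa_j/K\sim c_\pi|\theta|^{-mj-\alpha}\int_0^\infty t^{mj+\alpha-1}\varphi(te_1)^j\,dt.$$
Thus $\kappa_2/u\sim\gamma|\theta|^{-m}$. With $n=K|\theta|^{-\alpha}$, we also have $\kappa_j\asymp n|\theta|^{-mj}$ for $|\theta|\ge1$. We bound $f$ on three regions.

On $B_1$, (1) gives $f\le\kappa_2/u=O(1)$.

For $1\le|\theta|\le K^{1/\alpha}$, use $D(x\|u)\le(x-u)^2/(2u)+|x-u|^3/u^2$ and $\mathbb E|S-u|^3\le(\kappa_4+3\kappa_2^2)^{3/4}$. These give
$$f\le\frac{\kappa_2}{2u}+C|\theta|^{-m}n^{-1/2}.$$
The first term integrates to $(C_{m,\alpha}+o(1))\log K$, and the second to $O(1)$.

For $|\theta|>K^{1/\alpha}$, Jensen's inequality under the size-biased law of $S$ gives
$$f\le u\log(1+\kappa_2/u^2)\lesssim|\theta|^{-m}n\log(1+C/n),$$
which integrates to $O(1)$. Lemma A.1 completes the proof. ∎

### B.4 Proof of Theorem 4.4 (Tail-dominating kernels)

*Step 1 (Lower bound).* Let $F=F_K(\rho)+2/K$. We may assume that $F$ is smaller than a fixed constant. With $L=F^{-1/\alpha}$, (1) and (3) give $q_\rho(B_L^c)\lesssim F$.

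Let $s=\|\Sigma\|^{1/2}$. Projecting on a leading eigenvector and using symmetry gives $k_z(B_L^c)\gtrsim\min\{1,(s/L)^\nu\}$, whatever the value of $\mu$. By Markov's inequality, at least half of the mass of $\rho$ has
$$s\le h:=CLF^{1/\nu}=CF^{1/\beta}.$$
Each such kernel exceeds $ch^{-m}$ on a set carrying half of its mass. Since $u\lesssim K$, Lemmas A.1 and A.2 with $b=0$ give
$$F\ge\tfrac14\,\omega(c'h^{-m}/K)\gtrsim\min(1,F^{-m/\beta}/K).$$
Hence $F\gtrsim K^{-\beta/(\beta+m)}$, and the term $2/K$ is negligible.

*Step 2 (A variable-width smoothing operator).* For the upper bound, let $L=2^J$ and define $h$ by $h^\nu L^{\alpha-\nu}=\epsilon$, where $\epsilon\in(0,1)$ is chosen below. Take a smooth nonnegative dyadic partition of unity $(\chi_j)_{j\ge0}$ with $|\nabla^i\chi_j|\lesssim2^{-ij}$. Here $\chi_j$ is supported in $B_{2^{j+1}}$, and it vanishes on $B_{2^{j-1}}$ for $j\ge1$. Thus $\chi=\sum_{j\le J}\chi_j$ equals one on $B_L$. Put
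$$h_j=h\,2^{j(\alpha-\nu)/(2\nu)},\qquad\sigma_j=2^jh_j,$$
and note that $h_J\le\sqrt h$. Let $k_j$ be the kernel with parameters $(0,\sigma_j^2I)$. Define
$$\mathcal Mg=\sum_{j\le J}k_j*(\chi_jg),\qquad\mathcal Ug=\chi g-\mathcal Mg,\qquad\|g\|_{a,n}=\max_{i\le n}\sup_{B_{2L}}\langle\theta\rangle^{m+a+i}|\nabla^ig|.$$

Let $c=\min(1,\nu/2)$. We claim that, for $a\in\{\nu,\alpha\}$, $i\le n$ and all $\theta\in\mathbb R^m$,
$$|\nabla^i\mathcal Ug|\le C_n\|g\|_{a,n+1}\langle\theta\rangle^{-m-i}\Big\{h_J^c\langle\theta\rangle^{-a}+\langle\theta\rangle^{-\nu}\sum_{j\le J}2^{-ja}\sigma_j^\nu\Big\}, \tag{12}$$
with $C_n$ independent of $\epsilon$ and $J$.

To see this, normalize $\|g\|_{a,n+1}=1$, and let $g_j=\chi_jg$ and $\zeta\sim t_\nu$. If $2^{j+2}\ge|\theta|$, the mean value theorem gives
$$|\nabla^i(g_j-k_j*g_j)|\lesssim2^{-j(m+a+i)}\,\mathbb E\min(1,h_j|\zeta|)\lesssim2^{-j(m+a+i)}h_J^c.$$
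If $2^{j+2}<|\theta|$, the support of $g_j$ is at distance at least $|\theta|/2$ from $\theta$. In that case use $\|g_j\|_{L^1}\lesssim2^{-ja}$ and $|\nabla^ik_j(x)|\lesssim\sigma_j^\nu|x|^{-m-\nu-i}$. Summing over $j$ proves (12).

The sum in (12) is $O(h^\nu)$ for $a=\alpha$ and $O(h_J^\nu)$ for $a=\nu$. Consequently
$$\|\mathcal Ug\|_{\alpha,n}\le C_n'(h^{c/2}+\epsilon)\|g\|_{\alpha,n+1},\qquad\|\mathcal Ug\|_{\nu,n}\le C_n'h^{c/2}\|g\|_{\nu,n+1}. \tag{13}$$

*Step 3 (Positive deconvolution).* Fix $N$ with $Nc/2\ge\nu+\beta$, and let $g=\sum_{n<N}\mathcal U^np$. Fix $\epsilon$ small enough and let $J$ be large, so that $h^\beta\asymp L^{-\alpha}$. The first bound in (13) gives $p/2\le g\le2p$ on $B_{2L}$, and $\|g\|_{\alpha,1}\lesssim1$. Hence $\tilde q=\mathcal Mg$ is a positive combination of kernels.

On $B_L$ we have $\tilde q=g-\mathcal Ug=p-\mathcal U^Np$. The second bound in (13) gives
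$$|\tilde q-p|\lesssim h^{Nc/2}L^{\alpha-\nu}p\lesssim h^\beta p\quad\text{on }B_L.$$
Outside $B_L$, (12) with $a=\alpha$ gives $\tilde q\lesssim L^{\nu-\alpha}|\theta|^{-m-\nu}$. So $\int\tilde q=1+O(L^{-\alpha})$, and the normalized mixture $q=q_\rho$ satisfies
$$\mathrm{KL}(q\|p)\lesssim L^{-2\alpha}+\int_{B_L^c}L^{\nu-\alpha}|\theta|^{-m-\nu}\{1+\log(|\theta|/L)\}\,d\theta\lesssim h^\beta.$$

*Step 4 (Sampling cost).* By (1),
$$K\,\mathbb E\,\mathrm{KL}(\hat q\|q)\le\int\frac{\int k_z^2\,d\rho}{q}\le\sum_{j\le J}\int\sup_{|\mu|\le2^{j+1}}k_j(\theta-\mu)\,d\theta\lesssim\sum_{j\le J}h_j^{-m}\lesssim h^{-m}.$$
Thus $F_K(\rho)\lesssim h^\beta+h^{-m}/K$ by (3). Choose $J$ so that $h\asymp K^{-1/(\beta+m)}$. ∎

## Appendix C. Proofs for Section 5 (Optimization Layer)

### C.1 Proof of Theorem 5.1 (Convexity and cutoff)

*Step 1 (Existence).* The quantity $J_K$ is the integral over $\theta$ of a continuous function of $(k_{z_1}(\theta),\dots,k_{z_K}(\theta))$ that lies between $0$ and $\hat q\log K$. By generalized dominated convergence, $J_K$ is continuous on $\mathcal Z^K$. By (4), $F_K$ is then weakly lower semicontinuous with tight sublevel sets. So a minimizer $\rho_K$ exists.

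*Step 2 (Convexity and uniqueness).* Let $M_\rho(t,\theta)=\int e^{-tk_z(\theta)}\rho(dz)$. By (2),
$$KF_K(\rho)=\iint\big\{M_\rho^K-e^{-tu}+t(Kq_\rho-u)e^{-tu}\big\}\frac{dt}{t^2}\,d\theta.$$
The integrand is nonnegative, affine in $q_\rho$ and strictly convex in $M_\rho$. Hence $F_K$ is convex, and any two minimizers have the same $M_\rho$ almost everywhere. Continuity in $t$ and differentiation at $t=0$ show that their marginals agree.

*Step 3 (First variation).* Let $\hat q'$ be the average of $k_{z_2},\dots,k_{z_K}$, and let $\hat q=\{k_z+(K-1)\hat q'\}/K$. Then
$$KJ_K(z,z_2,\dots,z_K)=(K-1)J_{K-1}(z_2,\dots,z_K)+\mathrm{KL}(k_z\|\hat q)+(K-1)\mathrm{KL}(\hat q'\|\hat q).$$
The last two terms sum to $K$ times the mutual information between a Bernoulli$(1/K)$ label and a draw from $k_z$ or $\hat q'$ according to that label. Their sum therefore lies in $[0,c_K]$. It equals $c_K$ when $k_z$ and $\hat q'$ have disjoint supports.

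Let $I(z)$ be the expectation of this sum for independent $z_2,\dots,z_K\sim\rho_K$, and put $V=\ell-I$. If $F_K(\rho)<\infty$, then $s\mapsto F_K((1-s)\rho_K+s\rho)$ is a polynomial by (4). Its derivative at zero is $\int(V-\bar V)\,d\rho$, where
$$\bar V=\int V\,d\rho_K=KF_K(\rho_K)-(K-1)F_{K-1}(\rho_K).$$

*Step 4 (Cutoff).* A $K$-term mixture is the average of its leave-one-out mixtures, so convexity of KL gives $F_{K-1}\ge F_K$. Thus $\bar V\le F_K^*$. Taking $\rho=\delta_z$ and using optimality gives $V(z)\ge\bar V$ whenever $\ell(z)<\infty$, and this is trivial otherwise. Together with $I\le c_K$, these facts give
$$V-\bar V\ge(\ell-c_K-F_K^*)_+.$$
Finally, convexity gives $F_K(\rho)-F_K^*\ge\int(V-\bar V)\,d\rho$, which proves (5). ∎

### C.2 Proof of Corollary 5.2 (Learned tails)

The mixing support is compact. This gives part 2, and it gives sub-Gaussianity in part 1.

If $\int(p/q_K)^aq_K<\infty$ for some $a>1$, Hölder's inequality under $q_K$ shows that $\int e^{c|\theta|^2}p<\infty$ for small $c$. For the last claim, use the Donsker–Varadhan inequality
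$$c\int|\theta|^2p\le\mathrm{KL}(p\|q_K)+\log\int e^{c|\theta|^2}q_K.\qquad∎$$

## Appendix D. Proofs for Section 6 (Statistical Layer)

### D.1 Proof of Theorem 6.1 (Universal tail profile)

By Theorem 4.2 and Lemma A.1, $\int f(Ry)\,dy\to\int\Psi(v)$. The two remainders in (11) are nonnegative and increase with $\chi$. Applying (11) with larger and larger cutoffs shows that, for each fixed $\chi$,
$$\int\chi(y)\mathcal B(Ry)\,dy\to0,\qquad\int\mathcal E\,d\eta=o(R^m). \tag{14}$$

Take any subsequence. By (14), along a further subsequence $a_{Ry}(t)\to\Lambda(v(y))A(t)$ for almost every $(y,t)$. For almost every $y$, monotonicity in $t$ extends this to all $t$. Hence $S(Ry)\Rightarrow S_{\Lambda(v(y))}$, and $\liminf f(Ry)\ge\Psi(v(y))$.

Dominated convergence gives $\int(\Psi(v)-f(R\,\cdot))_+\to0$. Since the total integrals converge, $f(R\,\cdot)\to\Psi(v)$ in $L^1$.

Pass to a further subsequence on which this convergence also holds almost everywhere. For almost every $y$, the boundedness of $\mathbb ED(S(Ry)\|u(Ry))$ makes $S(Ry)$ uniformly integrable. So
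$$Kq_{\rho_K}(Ry)=\mathbb ES(Ry)\to\Lambda(v(y)).$$
We have $D(Kq_{\rho_K}\|u)\le f$, $Kq_{\rho_K}\le2f+2u$ and $u(Ry)\lesssim v(y)$. Generalized dominated convergence gives both limits along this subsequence. The original subsequence was arbitrary, so they hold along the full sequence. ∎

### D.2 Proof of Theorem 6.2 (Edge and forward KL)

Fix $\epsilon\in(0,1)$ with $B_\epsilon\subset\mathcal C$, and write $d(y)=\operatorname{dist}(y,\mathcal C)$.

*Step 1 (No means lie far outside $R\mathcal C$).* On the support of $\rho_K$, Theorem 5.1 gives $\ell(z)\le\log K+1+F_K^*$. Inserting the entropy of a Gaussian, this reads
$$\int k_z\log(Kp)\ge\log u_*-F_K^*-\tfrac12\log\det\Sigma. \tag{15}$$
Since $p$ is bounded, $(\det\Sigma)^{-1/2}\lesssim K$.

The gradient of $\log p$ is bounded and tends to zero at infinity. So, uniformly over $|\mu|\ge\epsilon R$, the left side of (15) equals $\log v(\mu/R)+o(1)$. As $\det\Sigma\le1$, homogeneity of $v$ gives $\mu/R\in(1+o(1))\mathcal C$ throughout the support. For large $K$ and all $y$, it follows that
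$$q_K(Ry)\le CK\exp\big\{-\tfrac12R^2(d(y)-\epsilon)_+^2\big\}. \tag{16}$$

*Step 2 (Wide kernels fill $R\mathcal C$).* Take a finite $\epsilon$-net in $\mathcal C$. Within distance $\epsilon$ of each net point, choose a closed ball $U\subset\{y\ne0:v(y)>u_*\}$.

Let $U'$ be the concentric ball of half the radius. Theorem 6.1 gives $Kq_K(RU')\gtrsim R^m$. Kernels centered outside $RU$ contribute $o(1)$ to this quantity. Hence $\eta\{\mu\in RU\}\gtrsim R^m$.

Choose $\chi=1$ near $U$. If $\mu\in RU$ and $\det\Sigma\le1-\epsilon$, then $\mathcal E(z)$ is bounded below by a positive constant for large $K$. To see this, restrict its expectation to $|\xi|\le1$ and use the continuity and strict monotonicity of $g$. By (14), such parameters have $\eta$-mass $o(R^m)$.

So, for large $K$, $\rho_K$ gives mass at least $1/K$ to parameters with $\mu\in RU$ and $\det\Sigma>1-\epsilon$. These satisfy $(1-\epsilon)I\preceq\Sigma\preceq I$. For all $y$, therefore,
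$$q_K(Ry)\ge\frac{(2\pi)^{-m/2}}{K}\exp\Big\{-\frac{R^2(d(y)+2\epsilon)^2}{2(1-\epsilon)}\Big\}. \tag{17}$$
Since $\epsilon$ is arbitrary, Steps 1 and 2 prove the Hausdorff convergence, and (16) and (17) prove (6).

*Step 3 (Forward KL).* The case $\alpha\le2$ follows from Corollary 5.2. Let $\alpha>2$, and split $\int D(p\|q_K)$ at radius $\epsilon R$.

On $B_{\epsilon R}$, (6) gives $\log_+(p/q_K)=o(R^2)$ uniformly. We use the scalar inequality
$$D(p\|q)\le C(\sqrt p-\sqrt q)^2\{1+\log_+(p/q)\}.$$
By (1) and (3), $\int(\sqrt p-\sqrt{q_K})^2\le F_K^*=O(R^{-\alpha})$. So this region contributes $o(R^{2-\alpha})$.

On the complement, $\int(p|\log p|+p+q_K)=O(R^{-\alpha}\log R)$. The remaining term is
$$-\int_{B_{\epsilon R}^c}p\log q_K=R^{2-\alpha}\int_{|y|>\epsilon}Kp(Ry)\,\{-R^{-2}\log q_K(Ry)\}\,dy.$$
The function $(1+|y|^2)v(y)$ is integrable on $\{|y|>\epsilon\}$, and $d$ vanishes on $B_\epsilon$. By (6) and dominated convergence, the last integral tends to $\frac12\int v\,d^2$. ∎
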